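# WHEN LOCALIZATION CAN REPLACE CHAINING IN PAC-BAYESIAN CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localizing the prior and chaining are the two standard ways of sharpening a PAC-Bayesian bound. We determine when the first can do the work of the second. The setting is binary classification with a known input distribution, a covering entropy of exponent $0<q<1$ and a one-sided margin assumption of exponent $\kappa>1$. We optimize the relative Kullback-Leibler bound over all estimators and all almost exchangeable priors, including those which depend on the unknown distribution.

In the worst case over such problems, the expected bound has the minimax order $N^{-\kappa/(2\kappa-1+q)}$ if and only if $q<1/2$. It loses a factor of exact order $(\log N)^{3/4}$ at $q=1/2$, and for $q>1/2$ its exact order is
$$N^{-\frac{4\kappa-1+2q}{(3+2q)(2\kappa-1+q)}}.$$
These rates are achieved by a cascade of Gibbs estimators. For $q>1/2$, any fixed number of comparisons between intermediate posteriors still loses a power of $N$, and the number needed to recover the minimax rate has order $\log\log N$. In the transductive setting, the cascade also removes the logarithmic factor from the expected bound for every VC class.

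**Contents.** 1. Setup and notations. 2. The different ways of reducing the complexity term. 3. The best rate given by a relative bound. 4. The case of VC classes. 5. General inequalities. 6. Proofs.

*Key words and phrases.* Statistical learning theory, PAC-Bayesian bounds, localization, chaining, Gibbs classifiers, margin assumption, lower bounds.

## 1. Setup and notations

Let $Z_i=(X_i,Y_i)$, $1\le i\le 2N$, be independent with a common law $\mathbb P$ on $\mathcal X\times\{-1,1\}$. The first $N$ points form the training sample and the others the test sample. The symbol $\mathbb E$ denotes the expectation with respect to both.

For a classifier $f$, we write $R(f)\triangleq\mathbb P[Y\ne f(X)]$, and $r(f)$ and $r'(f)$ for its error rates on the two samples. The pseudo-distance $\mathbb P_{f,g}\triangleq\mathbb P[f(X)\neq g(X)]$ has the empirical versions $\bar{\mathbb P}_{f,g}$, on the training sample, and $\bar{\bar{\mathbb P}}_{f,g}$, on all $2N$ points.

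We are given a model $\mathcal F$, in which $R$ has a minimizer $\tilde f$, and we put $\mathcal E(f)\triangleq R(f)-R(\tilde f)$. The integral of $h$ under a distribution $\rho$ is written $\rho h$, and $K(\rho,\pi)$ is the Kullback-Leibler divergence. All the maps we consider are assumed to be measurable.

**Definition 1.1.** An *estimator* is a distribution $\hat\rho$ on $\mathcal F$ which may depend on the training sample, on the test inputs and on the law of $X$. A *prior* is a distribution which may depend on $\mathbb P$ and on the whole of $Z_1^{2N}$, provided that it is almost exchangeable: for every $i$, it is unchanged when $Z_i$ and $Z_{N+i}$ are swapped.

We fix $0<q<1$ and $1<\kappa<\infty$, and use two assumptions.

- **(C)** For any $0<u\le1$, the model contains a $u$-net for $\mathbb P_{\cdot,\cdot}$ of log-cardinality at most $C'u^{-q}$.
- **(M)** For any $f\in\mathcal F$, we have $\mathbb P_{f,\tilde f}\le C''\mathcal E(f)^{1/\kappa}$.

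Let
$$\delta\triangleq N^{-\frac1{2\kappa-1+q}},\qquad v\triangleq\delta^\kappa .$$
The quantity $v$ is the classical minimax rate for these exponents [18, 23]. We will often use the identities
$$v^2=\frac{\delta^{1-q}}N,\qquad v^{-1-q}=N\delta^{(\kappa-1)(1-q)}=o(N).\tag{1.1}$$

Unless otherwise stated, $c$ and $C$ are positive constants which depend only on $q,\kappa,C',C''$, and $N$ is larger than such a constant. The notation $\asymp$ means equality up to such constants.

Section 2 states the problem and reviews earlier work. The main results are in Section 3, and Section 4 deals with VC classes. Section 5 contains two general inequalities, on which the proofs of Section 6 rely.

## 2. The different ways of reducing the complexity term

### 2.1. Relative bounds

PAC-Bayesian bounds go back to McAllester [19]. Audibert [4, Theorems 4.1, 8.4 and A.1] proved the following relative form. Fix $\lambda>0$, $\epsilon>0$ and a prior $\pi$ on $\mathcal F^2$. With probability at least $1-\epsilon$, any distribution $\nu$ on $\mathcal F^2$, with marginals $\rho_1$ and $\rho_2$, satisfies
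$$\rho_2r'-\rho_1r'\le\rho_2r-\rho_1r+\frac{2\lambda}N\,\nu\bar{\bar{\mathbb P}}_{\cdot,\cdot}+\frac{K(\nu,\pi)+\log(\epsilon^{-1})}\lambda .\tag{2.1}$$

To bound the excess risk of an estimator, one takes $\rho_2=\hat\rho$ and lets $\rho_1$ be the point mass at $\tilde f$. The prior can then be taken on $\mathcal F$. Minimizing in $\lambda$, and leaving aside the constants, the confidence level and the price of this minimization, we are led to
$$\mathbb B(\hat\rho,\pi)\triangleq\big(\hat\rho r-r(\tilde f)\big)_++\sqrt{\frac{\hat\rho\bar{\bar{\mathbb P}}_{\cdot,\tilde f}\,\big[K(\hat\rho,\pi)+1\big]}N}.\tag{2.2}$$
The positive part plays no role in our negative results (see Remark 3.3).

### 2.2. Localization and chaining

The variance term in (2.2) is typically of order $\delta$. A uniform prior on a $t$-net then gives $t+\sqrt{\delta t^{-q}/N}$, which exceeds $v$ by a power of $N$ whatever $t$ is. Two remedies are known.

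- *Localization* [4, 11] chooses a prior close to the posterior, such as a Gibbs distribution for $R$ or for $r+r'$. In [4], this yields the rate $v$ when (M) is completed by the reverse inequality $\mathbb P_{f,\tilde f}\ge c\,\mathcal E(f)^{1/\kappa}$. See also [5].
- *Chaining* applies the inequality to successive approximations of the estimator and adds up the results. It has been combined with PAC-Bayesian bounds in [6], and with mutual information in [2].

The reverse inequality is restrictive. For instance, it fails when a small perturbation of $\tilde f$ can change the prediction in a region where the labels are clean. The question is whether it is an artefact of the Gibbs estimator and of its analysis. Could a better estimator, with a perfectly localized prior, always give the minimax rate through a single application of (2.1)?

### 2.3. Known limitations

The negative results we know of do not answer this question.

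- The results of [7, 17] on thresholds involve priors that do not see the double sample. Almost exchangeable priors escape them [14, 22].
- The results of [3, 16, 24] concern convex optimization. Those of [3] do apply to the conditional mutual information of [22], which corresponds to almost exchangeable priors.

Our lower bounds allow any prior in the sense of Definition 1.1, take the variance term into account, and extend to chains of comparisons. They use the fingerprinting method [10, 13] with Beta distributions [21], as a source of information lower bounds in the spirit of [3, 16].

On the positive side, hierarchies of exponential weights appear in [12, 1], and bounding a mutual information by replacing one observation at a time is an idea of [20]. The quadratic dependence on the entropy which drives our results has an analogue in replicable learning [9, 25].

## 3. The best rate given by a relative bound

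Define a rate $b$ and, for $v\le t\le b$, a complexity $\mathcal K(t)$ as follows.

| | $q<1/2$ | $q=1/2$ | $q>1/2$ |
|---|---|---|---|
| $b$ | $v$ | $v(\log N)^{3/4}$ | $\delta^{(4\kappa-1+2q)/(3+2q)}$ |
| $Nt^2\,\mathcal K(t)$ | $\delta^{1-2q}$ | $(\log N)^3$ | $t^{1-2q}$ |

In all cases $v\le b=o(\delta)$, and
$$\mathcal K(t)\ge\mathcal K(b)=\frac{Nb^2}\delta\ge\delta^{-q}.\tag{3.1}$$
For $q>1/2$, the ratio $b/v$ is a positive power of $N$.

### 3.1. A cascade of Gibbs estimators

Let $u_k\triangleq2^{-k}\delta$, and let $L$ be the smallest integer such that $u_L\le v$. For $0\le k\le L$, take a $u_k$-net $\mathcal G_k$ as in (C). Give each element of $\mathcal G_k$, $k\ge1$, a parent in $\mathcal G_{k-1}$ at distance at most $u_{k-1}$. Attach $\mathcal G_0$ to a root $g_{-1}$, and delete the nodes which lead to no leaf in $\mathcal G_L$.

A descendant of $g\in\mathcal G_k$ is at distance at most $2u_k$ from $g$. Let $\check f(g)$ be a leaf minimizing $r$ among those at or below $g$, and put $\check r(g)\triangleq r(\check f(g))$.

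**Algorithm 3.1.** *Given $t\in[v,b]$, let $M$ be the smallest integer such that $u_M\le t$. Put*
$$B\triangleq\sum_{k=1}^Mu_k^{(1-2q)/3},\qquad\lambda_0\triangleq N\delta^{\kappa-1},\qquad\lambda_k\triangleq\frac Bt\,u_k^{-(1+q)/3}\quad(1\le k\le M).$$
*For $k=0,\dots,M$, draw $g_k$ among the children of $g_{k-1}$ with probability proportional to $\exp\{-\lambda_k\check r(g_k)\}$. The estimator $\hat\rho$ is the law of $g_M$ given the training sample.*

**Theorem 3.1.** *Under (C) and (M), this estimator and the prior $\pi=\mathbb E\hat\rho$ satisfy*
$$\mathbb E\,\hat\rho\mathcal E\le Ct,\qquad\mathbb E\big(\hat\rho r-r(\tilde f)\big)_+\le Ct,\qquad\mathbb E\,\hat\rho\bar{\bar{\mathbb P}}_{\cdot,\tilde f}\le C\delta,\qquad\mathbb EK(\hat\rho,\pi)\le C\mathcal K(t).$$

*Proof.* See Section 6.2. □

*Remark 3.1.* The threshold $1/2$ has the following origin. Choosing among $e^H$ cells of diameter $u$, with a loss $t$ in empirical risk, requires an inverse temperature $\lambda\approx H/t$. The localized complexity of this choice is about $\lambda^2u/N$. With $H=u^{-q}$, it is proportional to $u^{1-2q}$, so the coarse scales dominate exactly when $q<1/2$. Chaining sums the terms $\sqrt{u^{1-q}/N}$, and there the coarse scales dominate for all $q<1$.

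*Remark 3.2.* The estimator uses $q$, $\kappa$ and the law of $X$, and its prior depends on $\mathbb P$. Only one application of (2.1) is made, but our estimate of the variance term does use a classical chaining lemma.

### 3.2. No estimator and no prior can do better

All our lower bounds hold in one model, which does not depend on $N$.

**Definition 3.1.** In the *Zipf model*, $\mathcal X$ is the disjoint union of levels $\mathcal X_l$, $l\ge1$. Level $l$ has mass $w_l\triangleq2^{-l}$, shared equally between $m_l\triangleq\lceil2^{ql}\rceil$ points. The model $\mathcal F$ consists of all classifiers. The family $\mathcal P$ consists of the distributions with this input law whose regression function $\theta(x)\triangleq\mathbb E(Y|X=x)$ satisfies $|\theta|\ge w_l^{\kappa-1}$ on $\mathcal X_l$.

The classifiers equal to $1$ beyond level $l$ form a $2^{-l}$-net of log-cardinality at most $C2^{ql}$, so (C) holds. If $\mathbb P_{f,\tilde f}=d$, at least half of the disagreement lies in levels with $w_l\ge d/4$. Hence $\mathcal E(f)\ge(d/4)^\kappa$, and (M) holds with $C''=4$.

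**Theorem 3.2.** *In the Zipf model, let $A\ge1$ and $t\in[v,b]$, and let $\hat\rho$ be an estimator such that $\sup_{\mathcal P}\mathbb E\,\hat\rho\mathcal E\le At$. There is $\mathbb P\in\mathcal P$ such that, for every prior $\pi$, with probability at least $1/2$,*
$$K(\hat\rho,\pi)\ge c\,\mathcal K(t)\qquad\text{and}\qquad\hat\rho\bar{\bar{\mathbb P}}_{\cdot,\tilde f}\ge c\,\delta .$$
*Here $c$ and the minimal value of $N$ also depend on $A$.*

*Proof.* See Section 6.4. □

Thus $\mathcal K(t)$ is, in the worst case, the order of the least complexity compatible with an excess risk of order $t$. The upper bound concerns the mutual information between the classifier and the sample, and the lower bound applies to the smaller conditional mutual information. For $q>1/2$, every rate-optimal estimator has, for some $\mathbb P\in\mathcal P$, a complexity at least of order
$$\mathcal K(v)=\delta^{-q}\,\delta^{-(2q-1)(\kappa-1)},$$
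whereas (2.2) can only afford $\delta^{-q}$. This leads to our main result.

**Theorem 3.3.**

- *Under (C) and (M), Algorithm 3.1 with $t=b$ satisfies $\mathbb E\,\mathbb B(\hat\rho,\mathbb E\hat\rho)\le Cb$.*
- *In the Zipf model,*
$$\inf_{\hat\rho}\ \sup_{\mathbb P\in\mathcal P}\ \inf_\pi\ \mathbb E\,\mathbb B(\hat\rho,\pi)\ge cb,$$
*where the infima run over all estimators and all priors.*

*Proof.* See Section 6.5. □

So the reverse margin inequality of [4] can be dispensed with if and only if $q<1/2$.

*Remark 3.3.* The upper bound needs no optimization of $\lambda$. With the deterministic choice $\lambda=Nb/\delta$, the right-hand side of (2.1) has expectation at most $Cb\log(e\epsilon^{-1})$. In the Zipf model, removing the positive part from (2.2) changes the expectation by at most $Cv$, by Lemma 6.2. For $q\ge1/2$, the lower bound therefore applies to the right-hand side of (2.1) itself, for any data-dependent $\lambda$ and any $\epsilon\le1/e$.

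*Remark 3.4.* For $q>1/2$, the exponent of $b$ tends to $2/(3+2q)<1/2$ as $\kappa\to\infty$. Without a margin assumption, (2.2) thus misses the rate $N^{-1/2}$ by a power of $N$, although the entropy integral converges.

### 3.3. Chains of comparisons

One may try to escape Theorem 3.3 by comparing $\hat\rho$ with a well-chosen reference, or by coupling the two distributions as in [4, Appendix A]. The next definition covers both ideas.

**Definition 3.2.** A *chain of length $J$* for $\hat\rho$ consists of:

- distributions $\rho_0,\dots,\rho_J$, where $\rho_0$ is the point mass at $\tilde f$ and $\rho_J=\hat\rho$;
- couplings $\nu_j$ of $\rho_{j-1}$ and $\rho_j$;
- priors $\pi_j$ on $\mathcal F^2$.

The couplings and the intermediate distributions may depend arbitrarily on $\mathbb P$ and $Z_1^{2N}$. With $V_j\triangleq\nu_j\bar{\bar{\mathbb P}}_{\cdot,\cdot}$ and $K_j\triangleq K(\nu_j,\pi_j)$, the bound given by the chain is
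$$\mathbb B_J\triangleq\big(\hat\rho r-r(\tilde f)\big)_++\sum_{j=1}^J\sqrt{\frac{V_j(K_j+1)}N}.$$

**Theorem 3.4.**

- *Under (C) and (M), there are an estimator and a chain of length $J\le C\log\log N$ such that $\mathbb E\,\mathbb B_J\le Cv$.*
- *In the Zipf model with $q>1/2$, let $\vartheta\triangleq6/(2q-1)$ and $1\le J\le\frac{\log\log N}{2\log\vartheta}$. For any estimator, there is $\mathbb P\in\mathcal P$ such that every chain of length $J$ satisfies*
$$\mathbb E\,\mathbb B_J\ge v\,N^{c\,\vartheta^{-J}}\ge v\,e^{c\sqrt{\log N}}.$$

*Proof.* See Section 6.6. □

The first assertion is classical chaining with widely spaced scales. With Theorem 3.3, it shows that the worst-case number of comparisons needed for the minimax rate jumps from one, for $q<1/2$, to the order $\log\log N$, for $q>1/2$.

*Remark 3.5.* The lower bounds concern expressions of the form $\mathbb B_J$. We make no claim about bounds based on other divergences, or on the information carried by individual observations.

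## 4. The case of VC classes

In this section the law of $X$ is unknown, neither (C) nor (M) is assumed, and $C$ is a universal constant.

**Theorem 4.1.** *Let $\mathcal F$ have VC dimension $h$, with $1\le h\le N$. There are an estimator, which uses only the training sample and the test inputs, and a prior, which does not depend on $\mathbb P$, such that*
$$\hat\rho r\le\min_{\mathcal F}r+C\sqrt{h/N},\qquad\mathbb EK(\hat\rho,\pi)\le Ch\quad\text{for every }\mathbb P.$$

*Proof.* See Section 6.7. □

One application of (2.1), with $\lambda=\sqrt{hN}$ and a fixed confidence level, then gives an expected bound of order $\sqrt{h/N}$ with no logarithm. Steinke and Zakynthinou [22] conjectured a statement of this form for algorithms which see the training sample only. Since our estimator uses the test inputs, Theorem 4.1 does not settle their conjecture. For recent work on the information complexity of VC classes, see [26].

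## 5. General inequalities

### 5.1. The complexity of a cascade

In this subsection $Z_1,\dots,Z_N$ are independent but need not have the same law, and $d_{f,g}\triangleq\mathbb E\bar{\mathbb P}_{f,g}$.

Consider a deterministic finite tree whose nodes, including the root $g_{-1}$, carry classifiers. Define $\check f$ and $\check r$ as in Section 3.1. Draw a path $g_0,\dots,g_M$ as in Algorithm 3.1, with arbitrary $\lambda_k>0$, and let $\rho$ be its law given the sample. Suppose that $g_{k-1}$ always has between $1$ and $e^{H_k}$ children.

**Theorem 5.1.** *We have $\rho[\check r(g_k)-\check r(g_{k-1})]\le H_k/\lambda_k$. Moreover, if $\sum_k\lambda_k\le N$, then*
$$\mathbb EK(\rho,\mathbb E\rho)\le34\sum_{k=0}^M\frac{\lambda_k^2}N\;\mathbb E\,\rho\Big[\bar{\mathbb P}_{\check f(g_k),g_{k-1}}+d_{\check f(g_k),g_{k-1}}\Big].$$

*Proof.* The value $\check r(g_{k-1})$ is the minimum of $\check r$ over the children of $g_{k-1}$. The first assertion is thus the usual bound on the mean energy of a Gibbs distribution.

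Let $Z_i^*$ be an independent copy of $Z_i$. Denote by $\rho^i$ and $\check r^i$ the objects obtained when $Z_i$ is replaced with $Z_i^*$. We apply the sub-additivity of entropy [8, Theorem 4.10],
$$\operatorname{Ent}(F)\le\sum_i\mathbb E\operatorname{Ent}_i(F),$$
to the probability $F$ of each path. Summing over the paths and using Jensen's inequality gives
$$\mathbb EK(\rho,\mathbb E\rho)\le\sum_i\mathbb EK(\rho,\rho^i).$$

Fix $i$. Put $\beta_k\triangleq\lambda_k/N$ and $\ell(f,(x,y))\triangleq\mathbb 1_{f(x)\ne y}$. For a child $g$ of a node $g'$, let
$$\Delta(g)\triangleq N\big[\check r^i(g)-\check r(g)\big]-\ell(g',Z_i^*)+\ell(g',Z_i)\in[-2,2].$$
The last two terms are the same for all the children of $g'$. So the $k$-th transition under $\rho^i$ is the one under $\rho$ reweighted by $e^{-\beta_k\Delta}$. The chain rule, together with $\log x\le x-1$ and $e^x-1-x\le2x^2$ for $x\le2$, yields
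$$K(\rho,\rho^i)\le\sum_k\rho\big[e^{-\beta_k\Delta(g_k)}-1+\beta_k\Delta(g_k)\big]\le2\sum_k\beta_k^2\,\rho\big[\Delta(g_k)^2\big].$$

Since $N|\check r^i-\check r|\le1$ and $\sum_k\beta_k\le1$, we have $\rho^i\le e^2\rho$. Swapping $Z_i$ and $Z_i^*$ exchanges $\rho$ and $\rho^i$ and changes the sign of $\Delta$. Hence
$$\mathbb E\rho\big[\Delta(g_k)_-^2\big]=\mathbb E\rho^i\big[\Delta(g_k)_+^2\big]\le e^2\,\mathbb E\rho\big[\Delta(g_k)_+^2\big].$$

Finally, the leaf $\check f(g)$ competes in the minimum which defines $\check r^i(g)$, so that
$$\Delta(g)_+^2\le2\,\mathbb 1_{\check f(g)(X_i)\ne g'(X_i)}+2\,\mathbb 1_{\check f(g)(X_i^*)\ne g'(X_i^*)}.$$
It remains to sum over $i$ and to note that $4(1+e^2)\le34$. □

### 5.2. Bounding a divergence from below

The following lemma is a standard PAC-Bayesian inequality. We will use it to bound a divergence from below.

**Lemma 5.2.** *Let $W$ be a function such that $|W(s,(x,y))|\le\psi(x)$ for all $s$ in a measurable space $\mathcal S$. Put*
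$$T(s)\triangleq\sum_{i=1}^N\big[W(s,Z_i)-W(s,Z_{N+i})\big],\qquad\Sigma\triangleq2\sum_{i=1}^{2N}\psi(X_i)^2.$$
*For any prior $\pi$ on $\mathcal S$, with probability at least $1-\epsilon$, every distribution $\nu$ on $\mathcal S$ satisfies*
$$(\nu T)^2\le4\Sigma\big[K(\nu,\pi)+\log(2/\epsilon)\big].$$

*Proof.* Condition on the unordered pairs $\{Z_i,Z_{N+i}\}$. Then $\pi$ and $\Sigma$ are fixed, and we may assume $\Sigma>0$. Each $T(s)$ is a Rademacher sum whose squared coefficients add up to at most $\Sigma$. Therefore $\mathbb E\,\pi\exp(T^2/4\Sigma)\le\sqrt2$. We conclude by Markov's inequality, the inequality $\nu h\le K(\nu,\pi)+\log\pi e^h$, and Jensen's inequality. □

## 6. Proofs

### 6.1. Preliminary lemmas

Consider the tree of Section 3.1. Let
$$\zeta\triangleq\max_{f,g}\big(\bar{\mathbb P}_{f,g}\vee\bar{\bar{\mathbb P}}_{f,g}-2\mathbb P_{f,g}\big)_+,\qquad\Omega\triangleq\max_{f\in\mathcal G_L}\Big(\tfrac12\mathcal E(f)-r(f)+r(\tilde f)\Big)_+,$$
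where the first maximum is over $f,g\in\{\tilde f\}\cup\bigcup_k\mathcal G_k$. The next lemma is classical.

**Lemma 6.1.** *Under (C) and (M), we have $\mathbb E\zeta+\mathbb E\Omega\le Cv$.*

*Proof.* If $n$ variables satisfy $\mathbb Ee^{\lambda\xi_j}\le1$, then $\mathbb E\max_j(\xi_j)_+\le\lambda^{-1}\log(1+n)$. This applies with $\lambda=N$ to the variables $\bar{\mathbb P}_{f,g}-2\mathbb P_{f,g}$ and $\bar{\bar{\mathbb P}}_{f,g}-2\mathbb P_{f,g}$. By (1.1), it gives $\mathbb E\zeta\le Cv^{-q}/N\le Cv$.

Let $\xi\triangleq R-r$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the same bound applies to $\xi(f)-\xi(g)-\frac\lambda N\mathbb P_{f,g}$ for any $\lambda\le N$.

Use it for the pairs made of a node of $\mathcal G_k$ and its parent, with $\lambda=(Nu_k^{-1-q})^{1/2}$, which is at most $N$ by (1.1). The largest increment of $\xi$ at depth $k$ then has expected positive part at most $C(u_k^{1-q}/N)^{1/2}$. These terms add up to at most $Cv$.

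Use it also for the pairs $(g,\tilde f)$, $g\in\mathcal G_0$, with $\lambda=N\delta^{\kappa-1}$. We obtain a variable $\Omega'\ge0$, with $\mathbb E\Omega'\le Cv$, such that for all $f\in\mathcal G_L$,
$$\mathcal E(f)-r(f)+r(\tilde f)\le\delta^{\kappa-1}\big(\mathbb P_{f,\tilde f}+2\delta\big)+\Omega'.$$
By (M) and Young's inequality, $\delta^{\kappa-1}\mathbb P_{f,\tilde f}\le\frac12\mathcal E(f)+Cv$. □

**Lemma 6.2.** *In the Zipf model, for any $\mathbb P\in\mathcal P$,*
$$\mathbb E\sup_{f\in\mathcal F}\Big(\tfrac12\mathcal E(f)-r(f)+r(\tilde f)\Big)_+\le Cv.$$

*Proof.* Use the nets described after Definition 3.1. Every classifier agrees with an element of $\mathcal G_L$ outside one fixed set of mass at most $v$. The result then follows from Lemma 6.1. □

### 6.2. Proof of Theorem 3.1

We apply Theorem 5.1 with $H_k=C'u_k^{-q}$, placing $\tilde f$ at the root. This is legitimate because the algorithm does not use the classifier at the root. The temperatures satisfy
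$$\frac{u_0^{-q}}{\lambda_0}=v,\qquad\frac{\lambda_0^2\delta}N=\delta^{-q},\qquad\sum_{k=1}^M\frac{u_k^{-q}}{\lambda_k}=t,\qquad\sum_{k=1}^M\frac{\lambda_k^2u_k}N=\frac{B^3}{Nt^2}\le C\mathcal K(t).\tag{6.1}$$

By (1.1), we have $\mathcal K(t)\le\mathcal K(v)\le v^{-q}$. So (6.1) implies $\lambda_M^2\le CNv^{-1-q}=o(N^2)$. Since $\lambda_0=o(N)$ and $\sum_{k\ge1}\lambda_k\le C\lambda_M$, the condition $\sum_k\lambda_k\le N$ holds.

*Risks.* Some leaf is within distance $v$ of $\tilde f$, so $\min_{\mathcal G_L}r\le r(\tilde f)+2v+\zeta$. Theorem 5.1 gives
$$\rho\,\check r(g_0)\le r(\tilde f)+Cv+\zeta,\qquad\rho\,\check r(g_M)\le r(\tilde f)+Ct+\zeta.\tag{6.2}$$
The distance between $g_M$ and $\check f(g_M)$ is at most $2t$. Hence
$$r(g_M)\le\check r(g_M)+4t+\zeta,\qquad\mathcal E(g_M)\le2\big[\check r(g_M)-r(\tilde f)\big]+2\Omega+2t.$$
With Lemma 6.1, this proves the first two inequalities.

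*Variance.* In the same way, (6.2) gives $\mathbb E\rho\,\mathcal E(\check f(g_0))\le Cv$. By (M) and Jensen's inequality,
$$\mathbb E\rho\,\mathbb P_{\check f(g_0),\tilde f}\le C\delta.\tag{6.3}$$
The distance between $g_M$ and $\check f(g_0)$ is at most $4\delta$, and $\bar{\bar{\mathbb P}}\le2\mathbb P+\zeta$ on the tree. The third inequality follows.

*Complexity.* In Theorem 5.1, the bracket has expectation at most $C\delta$ for $k=0$, by (6.3). For $k\ge1$ it is at most $12u_k+\zeta$, which has expectation at most $Cu_k$. Passing from the path to its last node can only decrease the divergence. So (6.1) and (3.1) give
$$\mathbb EK(\hat\rho,\mathbb E\hat\rho)\le C\delta^{-q}+C\mathcal K(t)\le C\mathcal K(t).\qquad\square$$

### 6.3. The hard distributions

We work in the Zipf model, with a parameter $\tau>0$. For level $l$, put
$$s_l\triangleq\frac{Nw_l}{m_l},\qquad\gamma_l\triangleq w_l^{\kappa-1},\qquad a_l\triangleq\frac{w_l^2}{\tau^2},\qquad\omega_l\triangleq\gamma_l\sqrt{s_l}+\sqrt{\frac{s_l}{m_la_l}}.$$
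Thus $s_l$ is the mean number of training points at each site of the level. Since $w_l^{-q}\le m_l\le2w_l^{-q}$, we have
$$\gamma_l^2s_l\le\Big(\frac{w_l}\delta\Big)^{2\kappa-1+q},\qquad\frac{a_l}{s_l}\asymp\Big(\frac{w_l}\delta\Big)^{1-q}\frac{v^2}{\tau^2},\qquad\frac{m_la_l}{s_l}\asymp\frac{w_l^{1-2q}}{N\tau^2},\tag{6.4}$$
with implied constants between $1$ and $4$.

We draw the values $\theta(x)$ independently, in a way that depends on the level.

- On an *active* level, $\theta(x)$ has density proportional to $(1-\theta^2)^{a_l-1}$ on $[-1,1]$, conditioned on $|\theta|\ge\gamma_l$.
- On a *blind* level, $\theta(x)=\pm\gamma_l$ with equal probabilities.
- On all other levels, $\theta(x)=1$.

The resulting distribution belongs to $\mathcal P$, and $\tilde f=\operatorname{sign}\theta$. The symbols $\mathbf P$ and $\mathbf E$ include this draw.

Let $\mathcal D\triangleq(X_1^{2N},Y_1^N)$. Given $\mathcal D$, the $\theta(x)$ are still independent. The mean prediction $\phi(x)\triangleq\int f(x)\,\hat\rho(df)\in[-1,1]$ is a function of $\mathcal D$. The excess risk is $\hat\rho\mathcal E=\sum_l\mathcal E_l$, where
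$$\mathcal E_l\triangleq\frac{w_l}{2m_l}\sum_{x\in\mathcal X_l}\big(|\theta(x)|-\phi(x)\theta(x)\big)\ge0.$$

Let $n_x$ and $n_x'$ be the numbers of training and test points at $x$. Let $\Xi_x$ and $\Xi_x'$ be the corresponding sums of $Y_i-\theta(x)$. Define
$$T_l(f)\triangleq\sum_{x\in\mathcal X_l}f(x)(\Xi_x-\Xi_x'),\qquad U_l\triangleq\frac{w_l}{2a_lm_l}\,T_l(\phi).$$
The next lemma says that an accurate estimator is correlated with the noise of its training labels.

**Lemma 6.3.** *On an active level such that $1\le a_l\le s_l$ and $\omega_l\le1/4$,*
$$\mathbf E\big(\tfrac25\tau-U_l\big)_+\le2\,\mathbf E\mathcal E_l+3\tau\omega_l.$$

*Proof.* We drop the index $l$. Let $\mathbf E_0$ refer to the draw in which $\theta(x)$ is not conditioned on $|\theta|\ge\gamma$. Its density is at most
$$\frac{\Gamma(a+1/2)}{\Gamma(1/2)\Gamma(a)}\le0.6\sqrt a,$$
and $\mathbf E_0\theta(x)^2=1/(2a+1)$. The excluded interval therefore has probability $p\le1.2\gamma\sqrt a\le1/2$, and
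$$\mathbf E|\theta(x)|\ge\mathbf E_0|\theta(x)|\ge\frac2{5\sqrt a}.$$

Put
$$D_x\triangleq\Xi_x-2a\theta(x)=\sum_{i\le N:\,X_i=x}Y_i-(n_x+2a)\theta(x).$$
The formula for the mean of a Beta posterior says that $\mathbf E_0(D_x|\mathcal D)=0$. So, for any function $\chi$ of $\mathcal D$ with $|\chi|\le1$,
$$\mathbf E(\chi D_x)=-\frac1{1-p}\,\mathbf E_0\big(\chi D_x\mathbb 1_{|\theta(x)|<\gamma}\big).$$
Since $2a\gamma\le\sqrt s/2$, we obtain
$$\mathbf E\big|\mathbf E(D_x|\mathcal D)\big|\le2p\,(\sqrt s+2a\gamma)\le4\gamma\sqrt{as}.$$
Moreover $\mathbf ED_x^2\le2\mathbf E_0D_x^2\le2(s+2a)\le6s$.

The $D_x$ are independent given $\mathcal D$. The $\Xi_x'$ are independent and centered given $(\mathcal D,\theta)$, and $\mathbf E\Xi_x'^2\le s$. Consequently
$$\mathbf E\Big|T(\phi)-2a\sum_x\phi(x)\theta(x)\Big|\le4m\gamma\sqrt{as}+\sqrt{6ms}+\sqrt{ms}\le4m\sqrt a\,\omega.$$

Multiply by $w/(2am)$ and recall that $\tau=w/\sqrt a$. We find that $U_l$ is within $2\tau\omega$, in $L^1$, of
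$$\frac wm\sum_x|\theta(x)|-2\mathcal E_l.$$
The first term has mean at least $\frac25\tau$ and standard deviation at most $\tau/\sqrt m\le\tau\omega$. The lemma follows. □

Let $l_\star$ be the first level such that $w_{l_\star}\le10^{-6}\delta$.

**Lemma 6.4.** *If $l_\star$ is blind, then $\mathbf P\big(\hat\rho\bar{\bar{\mathbb P}}_{\cdot,\tilde f}\ge w_{l_\star}/8\big)\ge0.95$.*

*Proof.* We drop the index $l_\star$. By (6.4), $\gamma\sqrt s\le10^{-3}$, and both $m$ and $s$ tend to infinity. We have
$$\hat\rho\bar{\bar{\mathbb P}}_{\cdot,\tilde f}\ge\frac1{4N}\sum_xn_x\big(1-\phi(x)\tilde f(x)\big).$$

Given the inputs, the mean of $|\mathbf E(\tilde f(x)|\mathcal D)|$ is the total variation distance between the laws of $n_x$ labels with means $\gamma$ and $-\gamma$. By Pinsker's inequality, it is at most $\gamma\sqrt{2n_x}$. Using $\mathbf En_x^2\le2s^2$ and the conditional independence of the signs, we get
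$$\mathbf E\Big|\sum_xn_x\phi(x)\tilde f(x)\Big|\le s\sqrt{2m}+3m\gamma s^{3/2}\le Nw\big(\sqrt{2/m}+0.003\big).$$
This sum is thus at most $Nw/4$ with probability at least $0.98$. Finally, $\sum_xn_x\ge3Nw/4$ with probability tending to one. □

### 6.4. Proof of Theorem 3.2

We make $l_\star$ blind, choose a set $\mathcal L$ of active levels, and put $\tau\triangleq200At/|\mathcal L|$.

- If $q<1/2$, we take $\mathcal L=\{l_\star+1\}$.
- If $q>1/2$, we take the single level such that $\tau\le w_l<2\tau$.
- If $q=1/2$, we take all the levels such that $\delta^{(1+2\kappa)/3}\le w_l\le\delta^{(2+\kappa)/3}$. Then $|\mathcal L|\asymp\log N$.

In the last two cases, $w_l/\delta$ is at most a negative power of $N$, so $l_\star\notin\mathcal L$. In all cases, (6.4) and (3.1) show that on every active level
$$1\le a_l\le s_l,\qquad\gamma_l\sqrt{s_l}\le10^{-3},\qquad\frac{m_la_l}{s_l}\ge\frac{c\,\delta^{-q}}{\log N}.$$
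In particular $\omega_l\le1/300$ for $N$ large enough.

Let $U\triangleq\sum_{l\in\mathcal L}U_l$. By Lemma 6.3 and the assumption on $\hat\rho$,
$$\mathbf E\big(\tfrac25|\mathcal L|\tau-U\big)_+\le2At+0.01|\mathcal L|\tau=0.02|\mathcal L|\tau.$$
Hence $U\ge|\mathcal L|\tau/5$ with probability at least $0.9$.

For fixed $\theta$, we have $U=\hat\rho T$, where $T$ is the statistic of Lemma 5.2 for
$$W(f,(x,y))=\sum_{l\in\mathcal L}\frac{\tau^2}{2w_lm_l}\,\mathbb 1_{x\in\mathcal X_l}\,f(x)\big(y-\theta(x)\big).$$
We can take $\psi=\tau^2/(w_lm_l)$ on the active levels and $\psi=0$ elsewhere. Then
$$\mathbb E\Sigma=4N\tau^4\sum_{l\in\mathcal L}\frac1{w_lm_l^2}\le4N\tau^4\sum_{l\in\mathcal L}w_l^{2q-1}.$$

By Markov's inequality and Lemma 6.4, the three events
$$U\ge|\mathcal L|\tau/5,\qquad\Sigma\le20\,\mathbb E\Sigma,\qquad\hat\rho\bar{\bar{\mathbb P}}_{\cdot,\tilde f}\ge c\delta$$
hold together with $\mathbf P$-probability at least $0.8$. So the same is true under some fixed $\mathbb P\in\mathcal P$, whose choice involves no prior.

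Now take any prior and apply Lemma 5.2 with $\epsilon=0.1$. With probability at least $0.7$, the three events hold and
$$K(\hat\rho,\pi)+3\ge\frac{c\,|\mathcal L|^4}{Nt^2\sum_{l\in\mathcal L}w_l^{2q-1}}\ge c\,\mathcal K(t).$$
Since $\mathcal K(t)\to\infty$, the theorem follows. □

### 6.5. Proof of Theorem 3.3

The first assertion follows from Theorem 3.1, the Cauchy-Schwarz inequality and the identity $\delta\mathcal K(b)/N=b^2$.

For the second, fix an estimator. If $\mathbb E(\hat\rho r-r(\tilde f))_+\ge b$ for some $\mathbb P\in\mathcal P$, there is nothing to prove. Otherwise, Lemma 6.2 gives $\sup_{\mathcal P}\mathbb E\,\hat\rho\mathcal E\le Cb$. Theorem 3.2 with $t=b$ then provides a distribution under which, for every prior, the square root in (2.2) is at least $c\sqrt{\delta\mathcal K(b)/N}=cb$ with probability at least $1/2$. □

### 6.6. Proof of Theorem 3.4

*Upper bound.* Let $\hat f$ minimize $r$ over $\mathcal G_L$, and let $g_k$ be its ancestor in $\mathcal G_k$. As in Section 6.2,
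$$\mathbb E\big(r(\hat f)-r(\tilde f)\big)_+\le Cv,\qquad\mathbb E\bar{\bar{\mathbb P}}_{g_0,\tilde f}\le C\delta.$$

Fix $1<\beta<1/q$. Put $k_0=0$ and $k_{j+1}=\min\{L,\lfloor\beta k_j\rfloor+1\}$. This sequence reaches $L$ in at most $C\log\log N$ steps. Use the chain of point masses at $\tilde f,g_{k_0},g_{k_1},\dots,\hat f$, with uniform priors on the possible pairs.

In expectation, the first link costs at most $C\sqrt{\delta^{1-q}/N}=Cv$. The link from $g_{k_j}$ to $g_{k_{j+1}}$ costs at most
$$C\big(u_{k_j}u_{k_{j+1}}^{-q}/N\big)^{1/2}\le Cv\,2^{-(1-q\beta)k_j/2}.$$
These terms add up to at most $Cv$.

*Lower bound.* We use $J+1$ active levels. Two of them will have to be handled by the same link, which will then have the variance of the coarser one and the complexity of the finer one.

**Step 1: choice of the levels.** Put
$$y\triangleq\tfrac1{10}\min(\kappa-1,q)\,\vartheta^{-J}\log(1/\delta),\qquad\tau\triangleq ve^y,\qquad z_k\triangleq\vartheta^ky\quad(0\le k\le J).$$
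Then $y\ge c\sqrt{\log N}$, so any fixed power of $J$ or of $\log N$ is $e^{o(y)}$. It suffices to prove that $\mathbb E\,\mathbb B_J\ge ve^{y/2}$.

We may assume that $\mathbb E(\hat\rho r-r(\tilde f))_+\le ve^{y/2}$ on $\mathcal P$. Lemma 6.2 then gives $\mathbf E\,\hat\rho\mathcal E\le C\tau e^{-y/2}$.

The $k$-th active level is the first one with mass at most $\delta e^{-z_k}$. From now on, the index $k$ refers to this level. By (6.4),
$$w_k\sqrt{a_k/s_k}\asymp\delta\,e^{-\frac{3-q}2z_k-y},\qquad\frac{m_ka_k}{s_k}\asymp\delta^{-q}e^{(2q-1)z_k-2y}.\tag{6.5}$$
The choice of $y$ also ensures that $c\,\delta^{1-\kappa}\le a_k\le s_k$ and $\omega_k\le Ce^{-y/2}$.

**Step 2: choice of the distribution.** By Lemma 6.3, except with probability $Ce^{-y/2}$ we have $U_k\ge\tau/5$, that is, $T_k(\phi)\ge\frac25m_k\sqrt{a_k}$. Since $\mathbf ET_k(\tilde f)^2\le2m_ks_k$, we also have $T_k(\tilde f)\le\frac15m_k\sqrt{a_k}$, except with probability $C\omega_k^2$.

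The $s_k$ are at least a positive power of $N$, and each active level has at most $N$ sites. By the Chernoff and Hoeffding inequalities, with probability tending to one, every site $x$ of every active level $k$ satisfies
$$s_k\le n_x+n_x'\le4s_k,\qquad|\Xi_x-\Xi_x'|\le\sqrt{s_k}\,\log N.\tag{6.6}$$

Hence there is $\mathbb P\in\mathcal P$ under which, with probability at least $3/4$, (6.6) holds and
$$\hat\rho T_k-T_k(\tilde f)\ge\tfrac15m_k\sqrt{a_k}\qquad\text{for all }0\le k\le J.\tag{6.7}$$

**Step 3: what a link can achieve.** Take any chain, and put $I_{jk}\triangleq\rho_jT_k-\rho_{j-1}T_k$.

Apply Lemma 5.2 on $\mathcal F^2$ to the statistic $T_k(f')-T_k(f)$, with the prior $\pi_j$ and $\epsilon=1/(4J(J+1))$. Here $\psi$ equals $4$ on the level and $0$ elsewhere, so $\Sigma\le128m_ks_k$ under (6.6). By a union bound, with probability at least $1/2$, (6.6) and (6.7) hold and, for all $j$ and $k$,
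$$I_{jk}^2\le CJ\,m_ks_k\,(K_j+1).\tag{6.8}$$

Under (6.6), two classifiers $f$ and $f'$ differ on at most $2N\bar{\bar{\mathbb P}}_{f,f'}/s_k$ sites of level $k$. Therefore we also have
$$I_{jk}\le\frac{4NV_j\log N}{\sqrt{s_k}}.\tag{6.9}$$

**Step 4: two levels share a link.** The sum over $j$ of the $I_{jk}$ is the left-hand side of (6.7). So for each $k$ there is a link $j$ such that $I_{jk}\ge m_k\sqrt{a_k}/(5J)$. By (6.8) and (6.9), this link satisfies
$$K_j+1\ge\frac c{J^3}\,\frac{m_ka_k}{s_k},\qquad V_j\ge\frac c{J\log N}\,w_k\sqrt{a_k/s_k}.$$

There are $J+1$ levels and $J$ links, so some link $j$ serves two levels $k<k'$. Use the bound on $V_j$ at level $k$ and the bound on $K_j$ at level $k'$. By (6.5) and (1.1),
$$\frac{V_j(K_j+1)}N\ge v^2\exp\Big\{(2q-1)z_{k'}-\frac{3-q}2z_k-3y-o(y)\Big\}.$$

Now $(2q-1)z_{k'}\ge6z_k$, $\frac{3-q}2\le\frac54$ and $z_k\ge y$. The exponent is thus at least $\frac74y-o(y)$. So $\mathbb B_J\ge2ve^{y/2}$ with probability at least $1/2$, which ends the proof. □

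### 6.7. Proof of Theorem 4.1

Condition on the unordered pairs $\{Z_i,Z_{N+i}\}$. The training points are then independent, each being uniform on its pair. We have $d=\bar{\bar{\mathbb P}}$ and $\bar{\mathbb P}\le2\bar{\bar{\mathbb P}}$.

Build the tree of Section 3.1 from $2^{-k}$-nets for $\bar{\bar{\mathbb P}}$, chosen as functions of the unordered inputs. By Haussler's bound [15], these nets can be taken with log-cardinality at most $Ch(k+1)$. Continue until $2^{-L}<1/(2N)$, so that the leaves realize every trace of $\mathcal F$ on the double sample. Place any element of $\mathcal G_0$ at the root.

Let $t\triangleq\sqrt{h/N}$, and let $M$ be the smallest integer such that $2^{-M}\le t$. For $0\le k\le M$, take
$$\lambda_k=\tfrac1{10}\sqrt{hN}\,2^{k/4}.$$
Then $\sum_k\lambda_k\le Nt^{3/4}\le N$.

Let $\hat\rho$ be the law of $g_M$. Let $\pi$ be the average of $\hat\rho$ over the $2^N$ swaps, which is almost exchangeable. Theorem 5.1 gives
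$$\hat\rho r\le\min_{\mathcal F}r+4t+\sum_k\frac{Ch(k+1)}{\lambda_k}\le\min_{\mathcal F}r+Ct,$$
and
$$\mathbb EK(\hat\rho,\pi)\le C\sum_k\frac{\lambda_k^22^{-k}}N\le Ch.\qquad\square$$
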